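\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\OWA}{\mathrm{OWA}_{\bc}}
\newcommand{\Cr}{\mathcal{C}_r}

\title{OWA-based Linkages, Dendrogram Inversions,\\ and a Tight Quintic Bound on the Size of Exact Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linkages based on Ordered Weighted Averaging (OWA) operators may produce dendrograms with inversions. For weights generated by a coefficient sequence, Gagolewski, Cena, James, and Beliakov gave a necessary condition and a sufficient condition for the absence of inversions, with four and three running indices, respectively. They asked how these can be tightened to an equivalence. We show that no condition of this type with four indices is exact. For sequences with $r$ nonzero coefficients, every exact criterion built from polynomial inequalities has total degree $\Omega(r^5)$. If arbitrary conditions on boundedly many partial sums are allowed, then $\Omega(r^5)$ of them are still needed. Both bounds are attained: we give an explicit exact criterion made of $O(r^5)$ inequalities of degree at most three.
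\end{abstract}

\section{Introduction}

Agglomerative clustering (e.g., \cite{Mullner}) starts from singletons and keeps joining the two clusters that are nearest according to a \emph{linkage function}. The successive merge distances serve as the heights in a dendrogram. When one of them is smaller than its predecessor, we speak of an \emph{inversion}.

For linkages given by the Lance--Williams formula \cite{LW}, inversions are well understood. Milligan \cite{Milligan} found a few linear inequalities on the parameters that rule them out, and Batagelj \cite{Batagelj} refined these to an equivalence.

Another family arises from applying an OWA operator \cite{Yager88} to all the distances between two clusters \cite{Yager00,Nasibov}; see \cite{Cena} for an empirical study. Gagolewski, Cena, James, and Beliakov \cite{GCJB} investigated its inversions when the weights come from a single sequence $\bc=(c_1,c_2,\dots)$. Their conditions are quadratic inequalities in the partial sums of $\bc$, indexed by at most four integers. They left open how far the necessary ones can be strengthened and the sufficient ones relaxed.

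There is a good reason to hope for a short answer. In the analogous problem for probability distributions, one asks when a rank-dependent mean of a mixture is always at least the smaller of the means of its components. For a continuous distortion function, this happens precisely when that function is concave; see Wakker \cite{Wakker} and Wang and Wu \cite{WangWu}.

We prove that for coefficient sequences there is no such short answer, and we determine how long an answer must be. With $r$ nonzero coefficients, the least number of bounded-degree inequalities in an exact criterion is $\Theta(r^5)$. Four running indices supply only $O(r^4)$ of them. Hence, the gap in \cite{GCJB} cannot be closed by conditions of the form considered there.

Section~\ref{sec:owa} fixes the notation and quotes the known conditions. Section~\ref{sec:tests} collects some elementary tools. The two main results follow: the lower bound in Section~\ref{sec:lower} and the matching criterion in Section~\ref{sec:upper}. Section~\ref{sec:end} lists some remaining questions.

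\section{OWA-based Linkages and Inversions}\label{sec:owa}

A \emph{coefficient sequence} is $\bc=(c_1,c_2,\dots)$ with $c_1=1$ and all $c_i\ge0$. Its partial sums are $S_i=c_1+\dots+c_i$, with $S_0=0$.

\begin{definition}
For $\bu\in[0,\infty)^n$ with ordered entries $u_{(1)}\ge\dots\ge u_{(n)}$, let:
\[
\OWA(\bu)=\frac1{S_n}\sum_{i=1}^n c_i u_{(i)}.
\]
The linkage $d(U,V)$ is the value of $\OWA$ at the $|U||V|$ distances between the points of $U$ and those of $V$. We call $\bc$ \emph{inversion-free} if, on every finite subset of a Euclidean space, every run of the agglomerative algorithm with this linkage has nondecreasing merge distances.
\end{definition}

The analysis in \cite{GCJB} rests on the inequality:
\begin{equation}\label{eq:red}
\OWA(\bu,\bv)\ge\min\{\OWA(\bu),\OWA(\bv)\},
\end{equation}
where $(\bu,\bv)$ is the concatenation. This is a form of the classical reducibility property \cite{Mullner}. We call a pair $(n,m)$ of positive integers \emph{good} if \eqref{eq:red} holds for all $\bu\in[0,\infty)^n$ and $\bv\in[0,\infty)^m$, and \emph{bad} otherwise. The notion is symmetric in $n$ and $m$.

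\begin{theorem}[{\cite[Section 5]{GCJB}}]\label{thm:known}
If all pairs are good, then $\bc$ is inversion-free, $c_2\ge c_3\ge\dots$, and for $1\le k\le n$ and $1\le l\le m$:
\begin{equation}\label{eq:nec}
S_nS_l\ge S_mS_k\quad\Longrightarrow\quad (S_{k+l}-S_k)S_m\ge(S_{n+m}-S_n)S_l.
\end{equation}
Conversely, all pairs are good if $c_2\ge c_3\ge\dots$ and, for all $n$ and $l<m$:
\begin{equation}\label{eq:suf}
(S_{n+l}-S_n)S_m\ge(S_{n+m}-S_n)S_l.
\end{equation}
\end{theorem}

Nothing is lost by working with \eqref{eq:red} in place of dendrograms.

\begin{lemma}\label{lem:red}
A sequence is inversion-free if and only if all pairs are good. Moreover, if $(n,m)$ is a bad pair with the least sum $n+m$, then $c_{n+m}>0$.
\end{lemma}

\begin{proof}
One implication is part of Theorem~\ref{thm:known}. For the other, suppose that $\OWA(\bu,\bv)<\eta<\min\{\OWA(\bu),\OWA(\bv)\}$. By continuity, we may take all entries distinct. In the plane, consider the origin, a set $U$ lying on one ray at distances $1+\varepsilon u_i$ from it, and a set $V$ lying on another ray at distances $1+\varepsilon v_j$. For small $\varepsilon>0$, some angle close to $60^\circ$ between the rays gives $d(U,V)=1+\varepsilon\eta$. Distances within $U$ and within $V$ are close to $0$, and all others are close to $1$, so the algorithm first assembles $U$ and $V$. It then joins them at height $1+\varepsilon\eta$, and adds the origin at the smaller height $1+\varepsilon\OWA(\bu,\bv)$.

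For the last claim, let $c_{n+m}=0$ and let $\bu,\bv$ violate \eqref{eq:red}. Delete the least entry of $(\bu,\bv)$, say from $\bu$. The left side of \eqref{eq:red} does not change. If $n=1$, it equals $\OWA(\bv)$, which is impossible. If $n>1$, then $\OWA(\bu)$ does not decrease, so $(n-1,m)$ is also bad.
\end{proof}

Let us now say what we mean by a criterion. Denote by $\Cr$ the set of coefficient sequences with $c_i=0$ for all $i>r$. We use $S_2,\dots,S_r$ as coordinates on it. By Lemma~\ref{lem:red}, a member of $\Cr$ is inversion-free exactly when all pairs with $n+m\le r$ are good.

\begin{definition}
An \emph{exact criterion} on $\Cr$ is a Boolean combination of finitely many conditions which is true precisely for the inversion-free members of $\Cr$. A condition is:
\begin{itemize}
\item \emph{polynomial of degree $d$} if it reads $f\ge0$, where $f$ is a nonzero real polynomial of degree $d$ in $S_2,\dots,S_r$ (equivalently, in $c_2,\dots,c_r$);
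\item \emph{$d$-local} if its truth value is a function, of any kind, of some fixed set of at most $d$ partial sums.
\end{itemize}
\end{definition}

For instance, each inequality in \eqref{eq:nec} and \eqref{eq:suf} is $6$-local and has degree at most~$2$.

\section{Chains and Their Tests}\label{sec:tests}

The two lemmas in this section are routine linear programming. In the distributional setting, three-valued inputs play a similar role \cite{Wakker,WangWu}.

Pairs of nonnegative integers are ordered componentwise, and $[P,N]=\{M:P\le M\le N\}$. For $M=(i,j)$, we write:
\[
|M|=i+j,\qquad \pi(M)=(S_i,S_j),\qquad w(M)=(S_i,S_j,S_{i+j}).
\]
Let $\bu$ and $\bv$ have lengths $n$ and $m$, and let the pair $M(t)$ record how many entries of each exceed $t$. Summation by parts gives:
\begin{equation}\label{eq:layer}
\big(S_n\OWA(\bu),\ S_m\OWA(\bv),\ S_{n+m}\OWA(\bu,\bv)\big)=\int_0^\infty w(M(t))\,dt.
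\end{equation}

\begin{definition}
A \emph{chain} is a triple $(P,Q,N)$ with $(0,0)\ne P\le Q\le N$, where both coordinates of $N$ are positive. It \emph{passes its test} if, for all $\alpha,\beta\ge0$:
\begin{equation}\label{eq:test}
\pi(N)=\alpha\pi(P)+\beta\pi(Q)\quad\Longrightarrow\quad S_{|N|}\le\alpha S_{|P|}+\beta S_{|Q|}.
\end{equation}
The \emph{matrix} of the chain has rows $w(P),w(Q),w(N)$, and its determinant is denoted by $D$.
\end{definition}

Unless stated otherwise, $P=(k,l)$ and $N=(n,m)$.

\begin{lemma}\label{lem:test}
A pair $N$ is good if and only if all chains ending in $N$ pass their tests.
\end{lemma}

\begin{proof}
$(\Longrightarrow)$ Given $\alpha,\beta$ as in the premise of \eqref{eq:test}, choose $\bu,\bv$ so that $M(t)$ equals $Q$ on $[0,\beta)$, $P$ on $[\beta,\alpha+\beta)$, and $(0,0)$ afterwards. By \eqref{eq:layer}, $\OWA(\bu)=\OWA(\bv)=1$, and \eqref{eq:red} is the conclusion of \eqref{eq:test}.

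$(\Longleftarrow)$ Let $\bu,\bv$ violate \eqref{eq:red}. After scaling down the vector with the greater OWA, and then rescaling both, we have $\OWA(\bu,\bv)<1=\OWA(\bu)=\OWA(\bv)$. By \eqref{eq:layer}, there are weights $\omega_M\ge0$ on a totally ordered set of nonzero pairs $M\le N$ with $\sum\omega_M\pi(M)=\pi(N)$ and $\sum\omega_MS_{|M|}<S_{|N|}$. Minimise the last sum subject to the two linear equations. Some optimal solution has at most two nonzero weights, and it yields a failing chain.
\end{proof}

\begin{remark}\label{rem:minors}
Condition \eqref{eq:nec} is the test of the chain $((k,0),(k,l),(n,m))$. In general, the outcome of a test is determined by the signs of the minors of its matrix. If $\pi(P)$ and $\pi(Q)$ are linearly independent, this follows from Cramer's rule. If they are dependent, the test is equivalent to the tests of $(P,P,N)$ and $(Q,Q,N)$ together. The former reads $S_kS_m=S_lS_n\Rightarrow S_kS_{n+m}\le S_nS_{k+l}$, and the latter is analogous.
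\end{remark}

For given real numbers $\lambda$ and $\mu$, we put:
\begin{equation}\label{eq:Delta}
\Delta(i,j)=S_{i+j}-\lambda S_i-\mu S_j.
\end{equation}
Whatever $\lambda$ and $\mu$ are, the conclusion of \eqref{eq:test} can be written as $\Delta(N)\le\alpha\Delta(P)+\beta\Delta(Q)$.

\begin{lemma}\label{lem:support}
Suppose that $\lambda,\mu\ge0$, that $\Delta(N)\le0$, and that $\Delta(M)\ge0$ for all other $M\le N$. Then $N$ is good.
\end{lemma}

\begin{proof}
Scale $(\lambda,\mu)$ down until $\Delta(N)=0$. Now $\Delta(M)\ge0$ for all $M\le N$, so \eqref{eq:layer} gives $S_{n+m}\OWA(\bu,\bv)\ge\lambda S_n\OWA(\bu)+\mu S_m\OWA(\bv)$. As $\lambda S_n+\mu S_m=S_{n+m}$, this implies \eqref{eq:red}.
\end{proof}

\section{A Lower Bound for Exact Criteria}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is $\kappa>0$ such that the following hold for all sufficiently large $r$.
\begin{enumerate}
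\item[(a)] If an exact criterion on $\Cr$ consists of polynomial conditions, then their degrees add up to at least $\kappa r^5$.
\item[(b)] If an exact criterion on $\Cr$ consists of $d$-local conditions, then $d\ge9$ and there are at least $\kappa r^5/\binom d9$ of them.
\end{enumerate}
Both statements remain true if the criterion only has to be correct when $1>c_2>\dots>c_r>0$.
\end{theorem}

We shall find many chains each of which, near a suitable sequence, decides on its own whether inversions occur.

\begin{definition}
A chain with $|N|\le r$ is \emph{critical} for $r$ if the entries of its matrix are nine different coordinates of $\Cr$, and there is $\bc^*\in\Cr$ with $1>c_2^*>\dots>c_r^*>0$ such that:
\begin{itemize}
\item $D$ vanishes at $\bc^*$, but none of its nine partial derivatives does;
\item in a neighbourhood of $\bc^*$ in $\Cr$, a sequence is inversion-free if and only if $D\le0$.
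\end{itemize}
\end{definition}

\subsection{The construction}

Take positive integers $a,b,e$ such that:
\begin{equation}\label{eq:par1}
\gcd(a,b)=1,\qquad 3b\le a\le4b,\qquad 6e\le b.
\end{equation}
Let $(a_0,b_0)$ be the integer solution of $ab_0-ba_0=e$ with $0<b_0<b$; then $0<a_0<a$. Next, take integers $T,k,l$ such that:
\begin{equation}\label{eq:par2}
a+b\le T-a_0-b_0<2(a+b),\qquad T<k-l\le l.
\end{equation}
We set $r=k+l+T$ and consider the chain:
\begin{equation}\label{eq:chain}
P=(k,l),\qquad Q=P+(a_0,b_0),\qquad N=(n,m)=Q+(a,b).
\end{equation}
The indices occurring in its matrix are:
\begin{equation}\label{eq:nine}
l<l+b_0<m<k<k+a_0<n<|P|<|Q|<|N|,
\end{equation}
and they lie between $2$ and $r$.

Let $p=a/(a+b)$, $q=b/(a+b)$, and $\xi=e/b$. Write $\langle0\rangle=0$ and $\langle i\rangle=i+\xi$ for $i\ge1$. With a large parameter $H$ and $\phi(t)=2\sqrt{H(H+t)}$, define:
\[
x_i=\phi(\langle i\rangle/p),\qquad y_j=\phi(j/q),\qquad z_s=\phi(\langle s\rangle).
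\]
Since $px_i^2+qy_j^2=4H(H+\langle i\rangle+j)$, we have:
\begin{equation}\label{eq:quad}
px_i^2+qy_j^2\le z_{i+j}^2,\quad\text{with equality if $i\ge1$ or $i=j=0$.}
\end{equation}
For $i\ge1$, the equation $x_i=y_j$ means $aj-bi=e$, i.e., $(i,j)\in(a_0,b_0)+\mathbb Z(a,b)$. Thus, by \eqref{eq:par2}, for $i,j\ge0$ with $i+j\le T$:
\begin{equation}\label{eq:line}
x_i=y_j\quad\Longleftrightarrow\quad P+(i,j)\in\{P,Q,N\}.
\end{equation}
The shift $\xi$ lets these three pairs tie although they are not collinear. It is the source of the fifth free parameter.

Define increments $\rho_2,\dots,\rho_r$ in four consecutive blocks, using a further large parameter $K$:
\begin{align*}
\rho_s&=K^{l+1-s}&&(2\le s\le l), & \rho_{l+j}&=y_j-y_{j-1}&&(1\le j\le k-l),\\
\rho_{k+i}&=x_i-x_{i-1}&&(1\le i\le l), & \rho_{k+l+s}&=z_s-z_{s-1}&&(1\le s\le T).
\end{align*}
Let $R_1=0$ and $R_s=\rho_2+\dots+\rho_s$.

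As $\phi$ is increasing and strictly concave, the increments are positive and strictly decreasing within each of the last three blocks. When $H\to\infty$, these blocks tend to:
\[
\Big(\frac1q,\dots,\frac1q\Big),\qquad\Big(\frac{1+\xi}p,\frac1p,\dots,\frac1p\Big),\qquad(1+\xi,1,\dots,1),
\]
and the ratios $x_i/z_{i+j}$ and $y_j/z_{i+j}$ tend to $1$. By \eqref{eq:par1}, we have $(1+\xi)q/p\le7/18<2/5$, $1+\xi<5/4\le1/p$, $p\ge3/4$, and $q\ge1/5$. We can therefore fix $H$ so that, for all $i+j\le T$:
\begin{equation}\label{eq:H}
\rho_{l+1}>\dots>\rho_r>0,\qquad\rho_{k+1}<\frac25\rho_k,\qquad\frac{px_i}{z_{i+j}}>\frac25,\qquad\frac{qy_j}{z_{i+j}}>\frac16.
\end{equation}

\begin{lemma}\label{lem:R}
For sufficiently large $K$, we have $\rho_2>\dots>\rho_r$, and for each pair $(g,h)$ with $g\ge h\ge1$ and $g+h\le r$ there are $\lambda,\mu\ge0$ such that:
\begin{equation}\label{eq:R}
R_{g+h}-R_{i+j}\le\lambda(R_g-R_i)+\mu(R_h-R_j)\qquad(1\le i\le g,\ 1\le j\le h).
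\end{equation}
If $(g,h)\notin\{Q,N\}$, we can take $\lambda+\mu<1$. If $(g,h)=N$, we can take $(\lambda,\mu)=(p,q)$, and then \eqref{eq:R} is strict unless $(i,j)\in\{P,Q,N\}$.
\end{lemma}

\begin{proof}
Monotonicity is clear from \eqref{eq:H}. The left side of \eqref{eq:R} equals:
\begin{equation}\label{eq:split}
\sum_{s=i+1}^g\rho_{s+h}+\sum_{s=j+1}^h\rho_{s+i}.
\end{equation}

\emph{Case 1: $h\le l$.} Put $\lambda=\max_{2\le s<r}\rho_{s+1}/\rho_s$ and $\mu=\max_{2\le s\le l}\rho_{s+1}/\rho_s$. Bounding \eqref{eq:split} term by term gives \eqref{eq:R}. As $K\to\infty$, $\mu$ tends to $0$, while $\lambda$ is eventually a constant smaller than $1$.

In the other two cases, $g\ge h>l$, and we shall choose $\lambda,\mu>1/6$. If $s=\min\{i,j\}<l$, then the right side of \eqref{eq:R} exceeds $\rho_{s+1}/6$ and the left side is at most $r\rho_{s+2}$. Hence, \eqref{eq:R} is strict for large $K$, and only $i,j\ge l$ remain to be checked. Note also that $k\le2l$ and \eqref{eq:H} imply:
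\begin{equation}\label{eq:drop}
\rho_{s+t}\le\rho_{k+1}<\tfrac25\rho_s\qquad(l<s\le k,\ t\ge l,\ s+t\le r).
\end{equation}

\emph{Case 2: $l<h\le g\le k$.} By \eqref{eq:split} and \eqref{eq:drop}, we can take $\lambda=\mu=2/5$.

\emph{Case 3: $h>l$ and $g>k$.} Here $(g-k)+(h-l)\le T$, so $h$, $g$, and $g+h$ belong to the second, third, and fourth blocks, respectively. Let $X=x_{g-k}$, $Y=y_{h-l}$, and $Z=z_{g+h-k-l}$, so that $Z^2=pX^2+qY^2$. Put $\lambda=pX/Z>2/5$ and $\mu=qY/Z>1/6$. Then $\lambda X+\mu Y=Z$, and for $i\ge k$ and $j\ge l$ the Cauchy--Schwarz inequality and \eqref{eq:quad} give:
\begin{equation}\label{eq:CS}
\lambda x_{i-k}+\mu y_{j-l}\le\sqrt{px_{i-k}^2+qy_{j-l}^2}\le z_{i+j-k-l}.
\end{equation}
This is \eqref{eq:R}. When $i$ is lowered from $k$ towards $l$, the right side of \eqref{eq:R} grows strictly more than the left one at each step, by \eqref{eq:drop}. Thus, \eqref{eq:R} is strict for $l\le i<k$.

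Finally, $\lambda+\mu=(pX+qY)/Z<1$ unless $X=Y$, which by \eqref{eq:line} happens only for $(g,h)\in\{Q,N\}$. In that case, $(\lambda,\mu)=(p,q)$, and equality in \eqref{eq:CS} forces $x_{i-k}=y_{j-l}$, i.e., $(i,j)\in\{P,Q,N\}$.
\end{proof}

\begin{lemma}\label{lem:critical}
The chain \eqref{eq:chain} is critical for $r$.
\end{lemma}

\begin{proof}
Fix $K$ as in Lemma~\ref{lem:R}, and define $\bc^0\in\Cr$ by $S_s=\exp(\varepsilon R_s)$ for $1\le s\le r$, where $\varepsilon>0$ is small. Since $c_s^0=\varepsilon\rho_s+O(\varepsilon^2)$ for $2\le s\le r$, we have $1>c^0_2>\dots>c^0_r>0$.

Consider a pair $(g,h)\notin\{Q,N\}$ as in Lemma~\ref{lem:R}, and pick $\theta$ with $\lambda<\theta<1-\mu$. With the weights $\theta$ and $1-\theta$, inequality \eqref{eq:R} is strict for $(i,j)\ne(g,h)$. For small $\varepsilon$, it follows that:
\begin{equation}\label{eq:strict}
\frac{S_{i+j}}{S_{g+h}}>\theta\frac{S_i}{S_g}+(1-\theta)\frac{S_j}{S_h}
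\end{equation}
for all $(i,j)\le(g,h)$ other than $(0,0)$ and $(g,h)$. Indeed, for $i,j\ge1$ we compare the terms of first order in $\varepsilon$. If exactly one of $i,j$ is zero, the left side tends to $1$ and the right side to $\theta$ or $1-\theta$. The inequalities \eqref{eq:strict} persist near $\bc^0$, and they make $(g,h)$ good by Lemma~\ref{lem:support}. Therefore, a sequence near $\bc^0$ is inversion-free if and only if $Q$ and $N$ are good.

For $(g,h)=N$ and $\theta=p$, the same argument gives \eqref{eq:strict} except at $(0,0),P,Q,N$. In other words, if we use $\lambda_0=pS_{n+m}/S_n$ and $\mu_0=qS_{n+m}/S_m$ in \eqref{eq:Delta}, then at $\bc^0$:
\begin{equation}\label{eq:pos}
\Delta(M)>0\quad\text{for all $M\le N$ with $M\notin\{(0,0),P,Q,N\}$.}
\end{equation}
By \eqref{eq:quad} and \eqref{eq:line}, $x_i=y_j=z_{i+j}$ whenever $P+(i,j)\in\{P,Q,N\}$. Thus, $w(P)$, $w(Q)$, and $w(N)$ are proportional, and $\Delta$ vanishes at all three pairs.

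By \eqref{eq:nine}, we can alter these three vectors independently. Add $\delta(1,0,\lambda_0)$ to $w(P)$ and subtract it from $w(Q)$, where $\delta>0$ is small, and call the resulting sequence $\bc^*$. All the strict inequalities above survive, and $\Delta$ still vanishes at $P,Q,N$. Moreover, now $\det(\pi(P),\pi(Q))>0$ and $\pi(N)=\alpha\pi(P)+\beta\pi(Q)$ with $\alpha,\beta>0$.

For a sequence near $\bc^*$, choose $\lambda,\mu$ so that $\Delta(P)=\Delta(Q)=0$. They are close to $\lambda_0,\mu_0$, so they are positive and \eqref{eq:pos} holds. By Lemma~\ref{lem:support}, $Q$ is good, and so is $N$ if $\Delta(N)\le0$. If $\Delta(N)>0$, then $(P,Q,N)$ fails its test and $N$ is bad. Since $D=\Delta(N)\det(\pi(P),\pi(Q))$, the sequence is inversion-free if and only if $D\le0$.

At $\bc^*$, the matrix of the chain has rank two, with left null vector $(\alpha,\beta,-1)$ and right null vector $(\lambda_0,\mu_0,-1)$. Its cofactor matrix is a nonzero multiple of their outer product. Hence, none of the nine partial derivatives of $D$ vanishes.
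\end{proof}

\begin{example}
The choice $(a,b,e)=(19,6,1)$ and $(T,k,l)=(29,60,30)$ shows that the chain $((60,30),(63,31),(82,37))$ is critical for $r=119$. Take a sequence sufficiently close to $\bc^*$ with $D>0$. It produces an inversion on $120$ points in the plane. Yet it can be made inversion-free by changing any single one of the nine partial sums in the matrix. It therefore satisfies \emph{every} $8$-local necessary condition, including all instances of \eqref{eq:nec}.
\end{example}

\subsection{From critical chains to the bound}

For part (a) of Theorem~\ref{thm:lower}, we use the standard observation that a description of a semialgebraic set must account for each component of its algebraic boundary (e.g., \cite{Sinn}). For part (b), we adapt the Ramsey-type argument of Chandra, Furst, and Lipton \cite{CFL}. It relies on Gallai's theorem \cite{GRS}: for every finite $A\subset\mathbb Z^s$ and every number of colours, there is a finite $B\subset\mathbb Z^s$ such that each colouring of $B$ contains a monochromatic set $\bt+\delta A$, where $\bt\in\mathbb Z^s$ and $\delta$ is a positive integer.

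\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r$ be large. Choose $b\in[r/200,r/100]$, then $a$ and $e$ subject to \eqref{eq:par1}, then $T$ subject to the first part of \eqref{eq:par2}, and finally $l\in[r/3,7r/20]$. Put $k=r-T-l$. We have $T<15b\le3r/20$, and so $T<k-l\le l$.

Coprime pairs have positive density, so there are $\Omega(r^2)$ choices of $(a,b)$. There are $\Omega(r)$ choices for each of $e$, $T$, and $l$. The set \eqref{eq:nine} determines all five parameters. By Lemma~\ref{lem:critical}, we obtain at least $\kappa r^5$ chains that are critical for $r$ and have pairwise different sets of nine coordinates.

(a) Let $f$ be the product of the polynomials in the criterion, and fix one of our chains. At a point near $\bc^*$ with $D=0$, the gradient of $D$ is nonzero, so every neighbourhood of this point contains sequences with and without inversions. Hence, $f$ vanishes there.

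Write $D=D_1S_{n+m}+D_0$, where $D_0$ and $D_1$ do not involve $S_{n+m}$; recall that $D_1\ne0$ at $\bc^*$. Division with remainder gives $D_1^sf=f_1D+f_0$ for some $s$ and some polynomials $f_0,f_1$, with $f_0$ free of $S_{n+m}$. Then $f_0$ vanishes on an open set, so $f_0=0$. The generic determinant $D$ is irreducible and does not divide $D_1$, so it divides $f$. Different chains give determinants in different sets of variables. Therefore, $\deg f\ge3\kappa r^5$.

(b) It suffices to show that, for each of our chains, some condition involves all nine coordinates. Suppose that none does. Let $\partial_1,\dots,\partial_9$ be the partial derivatives of $D$ at $\bc^*$. For $\bt\in\mathbb Z^9$, obtain $\bc(\bt)$ from $\bc^*$ by adding $\varepsilon(t_i+1/18)/\partial_i$ to the $i$-th of these coordinates, for each $i$. At this point, $D=\varepsilon(\sum_it_i+1/2)+O(\varepsilon^2)$. Thus, on any fixed cube in $\mathbb Z^9$ and for small $\varepsilon>0$, the sequence $\bc(\bt)$ is inversion-free if and only if $\sum_it_i<0$.

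Colour $\bt$ by the truth values of all the conditions at $\bc(\bt)$. Apply Gallai's theorem to the lattice $\{\sum_it_i=0\}$ and the set $A=\{\be_i-\be_1:1\le i\le9\}$, where the $\be_i$ are the unit vectors. We choose the cube to contain $B$, and only then fix $\varepsilon$. This yields a point $\bt$ of the cube with $\sum_it_i=-\delta<0$ such that the nine points $\bt+\delta\be_i$ share a colour.

Each condition ignores some coordinate $i$, and so takes the same value at $\bt$ and at $\bt+\delta\be_i$. Hence, $\bt$ has that colour too. The criterion thus gives the same answer for $\bc(\bt)$ and $\bc(\bt+\delta\be_1)$, although only the former is inversion-free.

Both arguments use only sequences close to $\bc^*$, which proves the last assertion.
\end{proof}

This settles how far conditions such as \eqref{eq:nec} and \eqref{eq:suf} can be pushed.

\begin{corollary}\label{cor:four}
Let $\ell_1,\dots,\ell_d:\mathbb Z^4\to\mathbb Z$ be affine functions that are nonnegative on a set $I\subseteq\mathbb Z^4$. For each $\bt\in I$, let $\Phi_{\bt}$ be an arbitrary condition on $S_{\ell_1(\bt)},\dots,S_{\ell_d(\bt)}$. Then the statement ``$\Phi_{\bt}$ holds for all $\bt\in I$'' does not characterise the inversion-free sequences. Neither does any finite Boolean combination of such statements.
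\end{corollary}

\begin{proof}
On $\Cr$, we have $S_i=S_{\min\{i,r\}}$. Once we know which of the values $\ell_i(\bt)$ are below $r$, at most four of these determine the others. Hence, the vector $(\min\{\ell_i(\bt),r\})_{i\le d}$ takes at most $2^dr^4$ values. Replace the conditions that share such a vector by their conjunction. This leaves $O(r^4)$ conditions, each $d$-local, which for large $r$ is too few by Theorem~\ref{thm:lower}(b).
\end{proof}

\section{An Exact Criterion of Optimal Size}\label{sec:upper}

Lemma~\ref{lem:test} requires $\Theta(r^6)$ tests on $\Cr$. Our critical chains, however, are almost collinear. We now show that, apart from a few degenerate ones, only almost collinear chains matter.

\begin{definition}
For a chain with $P=(k,l)$, write $Q-P=(a',b')$, $N-P=(a,b)$, $g=\min\{k,l\}$, and $h=\min\{a,b\}$. The chain is \emph{thin} if at least one of the following holds:
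\begin{enumerate}
\item[(i)] $a'=a$ or $b'=b$;
\item[(ii)] $gh<24|N|$;
\item[(iii)] $|a'b-b'a|\sqrt{gh}\le64|N|^2$.
\end{enumerate}
\end{definition}

This notation replaces that of Section~\ref{sec:lower}. Note that thinness does not depend on $\bc$.

\begin{theorem}\label{thm:upper}
A coefficient sequence is inversion-free if and only if $c_2\ge c_3\ge\dots$ and all thin chains pass their tests. On $\Cr$, only the thin chains with $|N|\le r$ are needed, and there are $O(r^5)$ of them. Consequently, $\Cr$ has an exact criterion with $O(r^5)$ conditions, each both $9$-local and polynomial of degree at most $3$.
\end{theorem}

We argue by contradiction, and the next three lemmas share the following setting. Assume that $c_2\ge c_3\ge\dots$, that $N$ is a bad pair with the least $|N|$, and that all thin chains ending in $N$ pass their tests. By Lemma~\ref{lem:red}, $c_{|N|}>0$. Hence, $S_1,\dots,S_{|N|}$ is strictly increasing and concave.

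By Lemma~\ref{lem:test}, some chain $(P,Q,N)$ fails. Chains with $P=Q$ are thin, so by Remark~\ref{rem:minors} every failing chain has linearly independent $\pi(P),\pi(Q)$ and unique weights $\alpha,\beta>0$. Choose a failing chain with the least \emph{cost} $\alpha S_{|P|}+\beta S_{|Q|}$ and, among these, one with the greatest $|P|+|Q|$. It is not thin, so $Q\le N-(1,1)$ and $gh\ge24|N|$. In particular, $g,h\ge24$. Our goal is to derive (iii).

Choose $\lambda,\mu$ in \eqref{eq:Delta} so that $\Delta(P)=\Delta(Q)=0$. Let $\Gamma$ be the closed cone spanned by $\pi(P)$ and $\pi(Q)$. It contains $\pi(N)$ in its interior.

\begin{lemma}\label{lem:exchange}
We have $\lambda,\mu>0$ and $\Delta\ge0$ on $[P,N]$. Moreover, neither $\pi(n-1,m)$ nor $\pi(n,m-1)$ lies in $\Gamma$.
\end{lemma}

\begin{proof}
Let $M\le N$ be nonzero and comparable with both $P$ and $Q$. Take the greatest $\eta>0$ with $\pi(N)-\eta\pi(M)\in\Gamma$. This vector is a nonnegative multiple of $\pi(P)$ or of $\pi(Q)$. We can thus exchange one of $P,Q$ for $M$, which changes the cost by $\eta\Delta(M)$. By minimality, $\Delta(M)\ge0$.

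If $M\in[P,N]$ is not comparable with $Q$, then the concavity of the partial sums gives $\Delta(M)+\Delta(Q)\ge\Delta(M\wedge Q)+\Delta(M\vee Q)$. Both terms on the right are nonnegative by the previous paragraph, so $\Delta(M)\ge0$ again.

Taking $M=(k,0)$ and $M=(0,l)$, we get $\lambda,\mu\le1$. Since $\lambda S_k+\mu S_l=S_{k+l}>\max\{S_k,S_l\}$, both are positive.

Finally, let $M$ be $(n-1,m)$ or $(n,m-1)$. Then $M$ is good, $M\ge Q$, and $M\ne Q$. If $\pi(M)\in\Gamma$, the test of $(P,Q,M)$ gives $\Delta(M)\le0$, so $\Delta(M)=0$. The exchange then keeps the cost and increases $|P|+|Q|$, contrary to our choice.
\end{proof}

Let us normalise the partial sums by their values at $P$:
\[
x_i=\frac{S_{k+i}}{S_k},\quad y_j=\frac{S_{l+j}}{S_l},\quad z_s=\frac{S_{k+l+s}}{S_{k+l}},\quad\gamma_s=z_{s+1}-z_s,\quad p=\frac{\lambda S_k}{S_{k+l}},\quad q=\frac{\mu S_l}{S_{k+l}}.
\]
Then $p,q>0$, $p+q=1$, and $\gamma_0\ge\dots\ge\gamma_{a+b-1}>0$. For $(i,j)\le(a,b)$ with $(i,j)\ne(a,b)$, the pair $M=P+(i,j)$ is good, and we claim that:
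\begin{gather}
px_i+qy_j\le z_{i+j}\le\max\{x_i,y_j\},\label{eq:between}\\
i\ge1\text{ and }x_i\le y_j\quad\Longrightarrow\quad\gamma_{i+j-1}\le p(x_i-x_{i-1}).\label{eq:step}
\end{gather}
The first inequality in \eqref{eq:between} says that $\Delta(M)\ge0$. The second is \eqref{eq:red} for binary vectors of lengths $k+i$ and $l+j$ that contain $k$ and $l$ ones. For \eqref{eq:step}, note that $(x_i,y_j)=(1-\beta')y_j\,(1,1)+\beta'(x_{i-1},y_j)$ for some $\beta'\in[0,1)$. With $M'=M-(1,0)$, the test of $(P,M',M)$ gives $\Delta(M)\le\beta'\Delta(M')\le\Delta(M')$, which is the claim. The counterpart of \eqref{eq:step} with the two coordinates interchanged holds as well.

In the normalised coordinates, $\Gamma$ consists of the points whose ratio $x/y$ lies between $1$ and $x_{a'}/y_{b'}$. By symmetry, we may assume that $x_{a'}>y_{b'}$, so that $a'\ge1$. The last part of Lemma~\ref{lem:exchange} then says that:
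\begin{equation}\label{eq:cone}
\frac{x_{a-1}}{y_b}<1<\frac{x_{a'}}{y_{b'}}<\frac{x_a}{y_{b-1}}.
\end{equation}

Merge $x_1,\dots,x_{a-1}$ and $y_1,\dots,y_{b-1}$ into one list $\tau_1\le\dots\le\tau_{a+b-2}$, and put $\tau_0=1$. Suppose that $\tau_1,\dots,\tau_s$ comprise $i_s$ terms of the first sequence and $j_s$ terms of the second. The points $(i_s,j_s)$ form a lattice path from $(0,0)$ to $(a-1,b-1)$.

This path visits $(a'-1,b')$. Indeed, \eqref{eq:cone} and concavity give:
\[
\frac{x_{a'}}{y_{b'}}<\frac{x_a}{x_{a-1}}\cdot\frac{y_b}{y_{b-1}}\le\frac{x_{a'}}{x_{a'-1}}\cdot\frac{y_{b'+1}}{y_{b'}},
\]
so $x_{a'-1}<y_{b'+1}$, while $y_{b'}<x_{a'}$ by assumption.

By \eqref{eq:cone}, $x_a$ and $y_b$ exceed all members of the list, so $\tau_s=\max\{x_{i_s},y_{j_s}\}\le\min\{x_{i_s+1},y_{j_s+1}\}$. It follows that:
\begin{equation}\label{eq:interlace}
z_s\le\tau_s\le z_{s+1}\qquad(0\le s\le a+b-2).
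\end{equation}
Here we apply the upper bound in \eqref{eq:between} at $(i_s,j_s)$, and the lower bound at $(i_s,j_s+1)$ if $\tau_s=x_{i_s}$, or at $(i_s+1,j_s)$ otherwise.

The path is nearly straight unless the coefficients fall steeply.

\begin{lemma}\label{lem:straight}
For $0\le s\le a+b-2$, we have $|qi_s-pj_s|\le1+\ln(\gamma_0/\gamma_s)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the piecewise linear function with $\sigma(z_s)=s$. It is convex, with slope $1/\gamma_s$ on $[z_s,z_{s+1}]$. Let $s(i)$ be the position of $x_i$ in the list, with $s(0)=0$. By \eqref{eq:interlace}, $1/\gamma_{s(i)}$ is a subgradient of $\sigma$ at $x_i$. For $1\le i<a$, we use this fact at $x_{i-1}$, and then \eqref{eq:step} at $(i,j_{s(i)}+1)$, to get:
\[
p\big(\sigma(x_i)-\sigma(x_{i-1})\big)\ge\frac{p(x_i-x_{i-1})}{\gamma_{s(i-1)}}\ge\frac{\gamma_{s(i)}}{\gamma_{s(i-1)}}\ge1+\ln\frac{\gamma_{s(i)}}{\gamma_{s(i-1)}}.
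\]
Sum over $i\le i_s$. Since $\sigma(x_{i_s})\le s+1$ and $s(i_s)\le s$, we obtain $p(s+1)\ge i_s-\ln(\gamma_0/\gamma_s)$. As $i_s-ps=qi_s-pj_s$, this is one half of the claim. The other half follows by interchanging the coordinates.
\end{proof}

In turn, the coefficients cannot fall steeply while the path, translated by $P$, keeps away from the axes. Put:
\[
f_s=\min\{k+i_s,\ l+j_s\},\qquad F=\sum_{s=1}^{a+b-2}\frac1{f_s}.
\]

\begin{lemma}\label{lem:decay}
For $0\le s\le a+b-4$, we have $\ln(\gamma_0/\gamma_s)\le2+3F$.
\end{lemma}

\begin{proof}
Let $s\ge1$. Two of $\tau_s,\tau_{s+1},\tau_{s+2}$ are consecutive terms of the same sequence, say $x_{i-1}$ and $x_i$ with $i\le i_s+2$; the other case is symmetric. By \eqref{eq:interlace}:
\[
\frac{c_{k+i}}{S_{k+l}}\le\frac{c_{k+i}}{S_k}=x_i-x_{i-1}\le z_{s+3}-z_s\le3\gamma_s.
\]
Put $s'=\max\{0,s-f_s+1\}<s$. We have $k+i\le k+l+s+2-(l+j_s)\le k+l+s'+1$. Therefore, $\gamma_{s'}=c_{k+l+s'+1}/S_{k+l}\le3\gamma_s$.

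Repeat the jump $s\mapsto s'$ until $0$ is reached. In each jump except possibly the last, there are $f_s-1$ indices $t$ with $s'<t\le s$. Since $f_t\le f_s$, they contribute at least $(f_s-1)/f_s\ge1/2$ to $F$. Hence, there are at most $1+2F$ jumps, and $\ln(\gamma_0/\gamma_s)\le(1+2F)\ln3\le2+3F$.
\end{proof}

It remains to combine these two estimates and to count.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Necessity follows from Theorem~\ref{thm:known} and Lemmas~\ref{lem:red} and~\ref{lem:test}. For sufficiency, we show that the above setting is impossible. On $\Cr$, the least bad pair has $|N|\le r$, so this also proves that longer chains are not needed there.

Put $\nu=|N|$ and $E=7+3F$. By Lemmas~\ref{lem:straight} and~\ref{lem:decay}, $|qi_s-pj_s|\le3+3F$ for $s\le a+b-4$. The remaining points of the path, as well as $(a',b')$ and $(a,b)$, are within four unit steps of these points. Hence, $|qi-pj|\le E$ on the whole path, at $(a',b')$, and at $(a,b)$.

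The bound at $(a,b)$ gives $q\ge(b-E)/(a+b)$, and so $j_s\ge qs-E\ge hs/\nu-2E$. The same lower bound holds for $i_s$. Thus, $f_s\ge g$ for all $s$, and for $s>4E\nu/h$ we have:
\[
f_s\ge\max\Big\{g,\frac{hs}{2\nu}\Big\}\ge\sqrt{\frac{ghs}{2\nu}}.
\]
Using $\sum_{s\le\nu}s^{-1/2}\le2\sqrt\nu$ and $gh\ge24\nu$, we obtain:
\[
F\le\frac{4E\nu}{gh}+\frac{3\nu}{\sqrt{gh}}\le\frac E6+\frac{3\nu}{\sqrt{gh}}.
\]
Since $E=7+3F$ and $\sqrt{gh}\le\nu$, this yields $E\le14+18\nu/\sqrt{gh}\le32\nu/\sqrt{gh}$. Consequently:
\[
|a'b-b'a|=\big|(qa'-pb')(a+b)-(qa-pb)(a'+b')\big|\le2E\nu\le\frac{64\nu^2}{\sqrt{gh}}.
\]
The failing chain is therefore thin, a contradiction.

Let us count the thin chains with $|N|\le r$. If (i) holds or $gh=0$, then one of the six indices is determined by the others, which leaves $O(r^5)$ chains. Now fix $g,h\ge1$. There are $O(r^2)$ choices of $P$ and $N$, and for each of them there are $O(hr)$ choices of $Q$. Hence, (ii) contributes:
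\[
O(r^3)\sum_{gh<24r}h=O(r^3)\sum_{g\ge1}\frac{r^2}{g^2}=O(r^5).
\]
Under (iii), assume that $a\ge b$, the other case being symmetric. For each of the $a+1$ values of $a'$, the number $b'$ lies in an interval of length at most $128r^2/(a\sqrt{gh})$. This leaves $O(r^2/\sqrt{gh})$ choices of $Q$, so (iii) contributes $O(r^4)\sum_{g,h\le r}(gh)^{-1/2}=O(r^5)$.

The last assertion of the theorem now follows from Remark~\ref{rem:minors}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:end}

We have determined, up to a constant factor, the size of the smallest exact criterion for an OWA-based linkage with $r$ coefficients to be inversion-free. It is $\Theta(r^5)$, whether we measure the total degree of polynomial inequalities or count arbitrary conditions on boundedly many partial sums. Some conditions must involve nine partial sums at once, and nine are enough. In particular, no reworking of the conditions in \cite{GCJB} that keeps at most four running indices, in the sense of Corollary~\ref{cor:four}, is both necessary and sufficient. This is so even for strictly decreasing coefficients.

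Our constants have not been optimised, and we do not know the least $r$ for which a critical chain exists. The lower bound concerns criteria written directly in terms of the coefficients. It does not bound the size of descriptions with auxiliary real variables, nor the running time of adaptive algorithms, and both deserve a separate study.

Finally, \cite{GCJB} also introduces a second scheme, in which $c_1$ weights the smallest distance. It would be interesting to know the size of exact criteria in that case.

\end{document}
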